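# COUNTING THE ORIENTATIONS OF A POLYTOPE INDUCED BY ALMOST-CONVEX AND QUASI-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask in how many ways almost-convex and quasi-concave functions on a polytope can orient its edges. For a simple polytope with $N$ vertices whose facets have Helly number $k$, there are fewer than $(4k)^N$ ways, whatever the dimension. For a product of simplices there are at least $(k!)^{N/k}$. The upper bound holds for all acyclic unique sink orientations. In particular the $n$-cube has $2^{\Theta(2^n)}$ of these, which closes the gap in the order of the exponent between Matoušek's bounds. We also show that the same functions order the vertices of $[0,1]^n$ in $n^{(1+o(1))2^n}$ ways.*

## 1. INTRODUCTION

Tuan and Duong [12] minimize an almost-convex and quasi-concave function over a polyhedron by a pivoting method which uses the objective only through comparisons of its values. The use of simplex-type methods for such functions goes back to Martos [7]. We ask how large this class is from the viewpoint of pivoting. In how many ways can its members direct the edges of a given polytope, and in how many ways can they order its vertices?

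Continuous functions of this class on the whole of $R^n$ give nothing beyond linear programming. However, several examples in [12], such as the linear fractional functions, are defined only on a part of the space. On a bounded domain, however large, the answer is very different.

The induced orientations are acyclic and have a unique sink on every face. Matoušek [8] proved that the $n$-cube has $n^{\Theta(2^n)}$ unique sink orientations if cycles are allowed. For the number $a_n$ of acyclic ones, the best estimates known to us are

$$2^{\Omega(2^n)}\le a_n\le (n+1)^{2^n}$$

(see [4], [8]). Linear functions on all combinatorial $n$-cubes together give only $2^{O(n^3)}$ orientations (see [2], [4]). Let $q_n$ be the number induced by continuous almost-convex and quasi-concave functions on the single cube $[0,1]^n$. We prove that

$$2.55^{2^n}<q_n\le a_n<5.83^{2^n}\qquad(n\ge4).$$

Section 2 characterizes the induced vertex orders by linear inequalities. Section 3 contains the main result, an upper bound for all simple polytopes, and the lower bounds for products of simplices. Vertex orders are counted in Section 4. Section 5 gives two examples.

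## 2. PRELIMINARIES

**Definition 1.** A function $f$ on a convex set $K$ is *almost-convex and quasi-concave* if, for all $x,y\in K$ and all $z$ strictly between them,

$$\min\{f(x),f(y)\}\le f(z)\le\max\{f(x),f(y)\},$$

where the second inequality is strict when $f(x)\ne f(y)$.

Suppose that such a function takes distinct values at the vertices of a polytope $P\subset K$. It *induces* an order of the vertices, by increasing value, and an orientation of the edges, towards the smaller value.

**Definition 2.** An orientation of the graph of $P$ is *good* if it is acyclic and every nonempty face of $P$ has exactly one sink.

This is Kalai's term [6] for acyclic unique sink orientations. We denote their number by $a(P)$. We denote by $q(P)$ the number of orientations induced by continuous almost-convex and quasi-concave functions on $P$. The following fact is classical.

**Theorem 1.** *Every induced orientation is good. Hence $q(P)\le a(P)$.*

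*Proof.* Acyclicity is clear. Let $v$ be a sink of a face $F$, and suppose that $f(u)<f(v)$ for a vertex $u$ of $F$. For small $\alpha>0$, the point $z=v+\alpha(u-v)$ lies in the convex hull of $v$ and its neighbours in $F$. Quasi-concavity gives $f(z)\ge f(v)$, while almost-convexity gives $f(z)<f(v)$. So the only sink of $F$ is its best vertex. $\square$

**Definition 3.** Let $x_1,\dots,x_N$ be distinct points of a compact convex set $K$. A *$K$-chain* for this order is a sequence of affine functions $h_1,\dots,h_{N-1}$ such that

$$h_j(x_i)<0\ \ (i\le j),\qquad h_j(x_i)>0\ \ (i>j),\qquad h_1>h_2>\dots>h_{N-1}\ \text{ on }K. \tag{1}$$

When $K$ is a polytope, (1) is a finite system of linear inequalities. Implicit representations like the one in the next proof are familiar in utility theory [1]. A similar linear criterion is used for approaching pseudo-lines in [3].

**Theorem 2.** *Let $N\ge2$. There is a continuous almost-convex and quasi-concave function $f$ on $K$ with $f(x_1)<\dots<f(x_N)$ if and only if this order has a $K$-chain.*

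*Proof.* Given a chain, define $h_t$ for $1\le t\le N-1$ by piecewise linear interpolation in $t$. Put $h_t=h_1+1-t$ for $t<1$, and $h_t=h_{N-1}+N-1-t$ for $t>N-1$. For $x\in K$, the function $t\mapsto h_t(x)$ decreases strictly and continuously from $+\infty$ to $-\infty$. Let $f(x)$ be its zero.

Then $f(x)-t$ has the sign of $h_t(x)$. So the sets $\{f<t\}$ and $\{f>t\}$ are open in $K$, and $f$ is continuous. Taking $t=f(x)$ and $t=f(y)$ gives the inequalities of Definition 1. Finally, $f(x_j)<j<f(x_{j+1})$.

Conversely, let $f$ be given. The sets $\{f\le f(x_j)\}$ and $\{f\ge f(x_{j+1})\}$ are compact, convex and disjoint. Choose an affine $h_j$ which is negative on the first and positive on the second. If $x\in K$ and $h_j(x)\le0$, then $f(x)<f(x_{j+1})$, so $h_{j+1}(x)<0$.

The image of $K$ under $(h_j,h_{j+1})$ therefore misses the quadrant $\{(s,t):s\le0,\ t\ge0\}$. Separation gives $\alpha,\beta\ge0$ with $\alpha h_j>\beta h_{j+1}$ on $K$. Evaluation at $x_1$ and $x_N$ shows that both numbers are positive. Rescaling $h_2,h_3,\dots$ in turn gives (1). $\square$

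The next theorem is a geometric counterpart of the product construction of Schurr and Szabó [11].

**Theorem 3.** *Let $X\subset K$ be finite, and let a linear function $\ell$ take the values $c_1<\dots<c_p$ on $X$. Suppose that each fibre $X_s=\{x\in X:\ell(x)=c_s\}$ is given an order with a $K$-chain. Then the concatenated order $X_1,\dots,X_p$ has a $K$-chain.*

*Proof.* Replace each member $g$ of the chain of $X_s$ by $\ell-c_s+\varepsilon g$. Between the groups $s$ and $s+1$ insert $\ell-(c_s+c_{s+1})/2$. All the functions $g$ are bounded on $K$, so (1) holds for small $\varepsilon>0$. $\square$

**Notes.**

1) A single point has the empty chain. Hence every order given by a linear function has a $K$-chain. This includes every order of an affinely independent set.

2) Suppose that $f$ is continuous, almost-convex and quasi-concave on all of $R^n$. Its nonempty proper sets $\{f\le t\}$ are closed and convex with convex complements, so they are half-spaces. Being nested, they are parallel. Thus $f$ orders the vertices as a linear function does, and such functions give only $2^n$ orientations of $[0,1]^n$.

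## 3. ORIENTATIONS OF SIMPLE POLYTOPES

### 3.1. Problem setting

Let $P$ be a simple polytope of dimension $n\ge1$, with $N$ vertices and facets $F_1,\dots,F_m$. For $S\subset\{1,\dots,m\}$ put $F_S=\bigcap_{i\in S}F_i$, with $F_\emptyset=P$. For a vertex $v$, let $I(v)$ be the set of the $n$ indices $i$ with $v\in F_i$. For $i\in I(v)$, let $v^i$ be the neighbour of $v$ which is not on $F_i$. It lies on all the other facets through $v$.

**Definition 4.** The *Helly number* of the facets of $P$ is the least $k$ such that every family of facets with empty intersection contains at most $k$ facets with empty intersection.

Clearly $k\ge2$. For a product of simplices, $k$ is the largest number of vertices of a factor. In particular $k=2$ for every cube.

We shall encode each good orientation by $N$ positive integers whose geometric mean is at most $k$.

### 3.2. Theoretical background

Fix a numbering of the vertices and a linear order of the subsets of $\{1,\dots,m\}$. Given a good orientation, we list the vertices as $v_1,\dots,v_N$ in the following way.

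Put $D_t=\{v_1,\dots,v_t\}$. A vertex is *ready at time $t$* if it is outside $D_t$ and all its outgoing edges end in $D_t$. By acyclicity there is such a vertex when $t<N$. Let $v_{t+1}$ be the one with the least number.

Every edge is directed from a later vertex to an earlier one. So the list determines the orientation, and the first vertex of each face is its unique sink. Put

$$R(v)=\{i\in I(v):\text{ the edge } vv^i \text{ is directed towards } v^i\}.$$

These are the restriction sets of the corresponding shelling of the dual polytope. If $S\subset I(v)$, the edges of $F_S$ at $v$ are the $vv^i$ with $i\in I(v)\setminus S$. This gives the standard relation (compare [6])

$$v\text{ is the first vertex of }F_S\iff R(v)\subset S\subset I(v). \tag{2}$$

In particular, the $N$ sets $R(v)$ are distinct, and $R(v_1)=\emptyset$.

**Definition 5.** A set $S$ is *open at time $t$* if $F_S$ is nonempty and misses $D_t$, while $F_{S\setminus\{i\}}$ meets $D_t$ for every $i\in S$. A vertex $w$ is a *candidate for $S$ at time $t$* if $S\subset I(w)$ and $w^i\in D_t$ for every $i\in S$.

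Let $L_t(S)$ be the list of these candidates. It is sorted by the time at which they first became candidates, and ties are broken by vertex number. Thus $L_t(S)$ is an initial part of $L_{t+1}(S)$. The open sets and the lists at time $t$ can be computed from $v_1,\dots,v_t$ alone.

**Theorem 4.**

*a) If $S$ is open at time $t$, then $S=R(u)$, where $u$ is the first vertex of $F_S$.*

*b) A vertex $v$ is ready at time $t$ if and only if $R(v)$ is open at time $t$ and $v\in L_t(R(v))$.*

*Proof.* a) By (2), $R(u)\subset S$. If $i\in S\setminus R(u)$, then by (2) again $u$ is the first vertex of $F_{S\setminus\{i\}}$. This is impossible, because that face meets $D_t$ and $u\notin D_t$.

b) The condition $v\in L_t(R(v))$ says exactly that all outgoing edges of $v$ end in $D_t$. If also $R(v)$ is open, then $v\notin D_t$, so $v$ is ready.

Conversely, let $v$ be ready. It is the first vertex of $F_{R(v)}$, so this face misses $D_t$. For $i\in R(v)$, the face $F_{R(v)\setminus\{i\}}$ contains $v^i\in D_t$. Hence $R(v)$ is open. $\square$

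For $v=v_{t+1}$, put $C(v)=L_t(R(v))$. Let $r(v)$ be the position of $v$ in this list, and let

$$J(v)=\Big(\bigcup_{w\in C(v)}I(w)\Big)\setminus I(v).$$

So $J(v)$ consists of the facets which contain a competitor of $v$ but not $v$ itself. The main step is to show that, on average, there is less than one such facet.

**Theorem 5.** $\ \sum_v|J(v)|\le N-1$.

*Proof.* Let $v=v_{t+1}$, $S=R(v)$ and $j\in J(v)$. Choose $w\in C(v)$ with $j\in I(w)$, and put $T=S\cup\{j\}$. We make three observations.

1) The face $F_T$ contains $w$. It lies in $F_S$, whose first vertex is $v$, and it does not contain $v$. Hence it is nonempty and misses $D_{t+1}$.

2) For $i\in S$, the face $F_{T\setminus\{i\}}$ contains $w^i$, which belongs to $D_t$.

3) The face $F_{T\setminus\{j\}}=F_S$ has first vertex $v_{t+1}$.

Thus $T$ is open at time $t+1$. By Theorem 4, it is one of the $N-1$ nonempty sets $R(u)$.

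Moreover, $T$ determines the pair $(v,j)$. Indeed, by 2) and 3), among the faces $F_{T\setminus\{i\}}$, $i\in T$, the one with $i=j$ has strictly the latest first vertex, and that vertex is $v$. So there are at most $N-1$ pairs. $\square$

**Theorem 6.** *For every vertex $v$ we have $r(v)\le k^{|J(v)|}$.*

*Proof.* We claim that, for any set $A$ of $n+b$ indices, at most $k^b$ vertices $w$ satisfy $I(w)\subset A$. This is clear for $b=0$.

For $b\ge1$ we have $F_A=\emptyset$, since $P$ is simple. So there is $B\subset A$ with $|B|\le k$ and $F_B=\emptyset$. Every vertex under consideration has $I(w)\subset A\setminus\{i\}$ for some $i\in B$. The claim follows by induction.

Taking $A=I(v)\cup J(v)$ gives $r(v)\le|C(v)|\le k^{|J(v)|}$. $\square$

By Theorem 4, the sets which are open at some time are exactly the $N$ sets $R(v)$. Sort them by the time at which they first become open, using the fixed order to break ties. The corresponding sequence of the numbers $r(v)$ is the *code* of the orientation. The sets $R(v)$ themselves are not recorded.

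### 3.3. DECODING ALGORITHM

**Initialization.** The polytope and the code are given. Set $D_0=\emptyset$.

**Iteration $t$** $(t=0,1,\dots,N-1)$. The vertices $v_1,\dots,v_t$ are known.

a) Find the sets which are open at time $t$ and were not open earlier. Take them in the fixed order, and assign to each such $S$ the next unread entry $\rho(S)$ of the code.

b) For every $S$ which is open at time $t$ and satisfies $|L_t(S)|\ge\rho(S)$, select entry number $\rho(S)$ of $L_t(S)$.

c) Let $v_{t+1}$ be the vertex with the least number among those selected in b).

**Theorem 7.** *Let $P$ be a simple polytope with $N\ge2$ vertices whose facets have Helly number $k$. Then*

$$q(P)\le a(P)\le\big(\sqrt k+\sqrt{k-1}\big)^{2N}<(4k)^N .$$

*Proof.* We first show that the algorithm recovers the list. Suppose that $v_1,\dots,v_t$ are correct. Then the open sets and candidate lists up to time $t$ are correct. Each open set $S=R(v)$ has therefore received the number $\rho(S)=r(v)$.

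The lists for a fixed set are initial parts of one another. Hence $v\in L_t(S)$ exactly when $|L_t(S)|\ge r(v)$, and in that case $v$ is entry number $r(v)$. By Theorem 4 b), the selected vertices are exactly the ready ones. So $v_{t+1}$ is correct, and different good orientations have different codes.

Put $e(r)=\lceil\log_k r\rceil$. By Theorems 5 and 6, every code $(r_1,\dots,r_N)$ satisfies $\sum_i e(r_i)\le N$. For $0<x<1/k$ we have

$$\sum_{r\ge1}x^{e(r)}=1+\sum_{b\ge1}(k^b-k^{b-1})x^b=\frac{1-x}{1-kx}.$$

Each code contributes at least $x^N$ to the $N$-th power of this series. Therefore

$$a(P)\le\Big(\frac{1-x}{x(1-kx)}\Big)^N .$$

Take $x=1-s$, where $s=\sqrt{1-1/k}$. Then $kx=1/(1+s)$, and the fraction equals $k(1+s)^2=(\sqrt k+\sqrt{k-1})^2$. $\square$

### 3.4. Products of simplices

In this subsection $K$ is an arbitrary compact convex set containing $P$. The next theorem shows that the base $4k$ is optimal up to an absolute factor.

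**Theorem 8.** *Let $P$ be a product of simplices with $N$ vertices, and let its largest factor have $k\ge2$ vertices. Then*

$$(k/e)^N<(k!)^{N/k}\le q(P)\le a(P)<(4k)^N .$$

*The lower bound is obtained with functions defined on all of $K$.*

*Proof.* Write $P=Q\times\Delta$, where $\Delta$ is a largest factor. Choose a linear function $\ell$ of the $Q$-coordinates which takes distinct values at the vertices of $Q$. Its fibres on the vertex set of $P$ are the vertex sets of $N/k$ copies of $\Delta$.

By Note 1 and Theorems 2 and 3, these fibres may be ordered arbitrarily and independently. Any two vertices in one fibre are adjacent, so different choices give different orientations. The upper bound is Theorem 7. $\square$

Thus $\log q(P)/\log a(P)\to1$ as $k\to\infty$, uniformly in the number of factors. For the cube, write $q_n=q([0,1]^n)$ and $a_n=a([0,1]^n)$ as before.

**Theorem 9.** *The sequences $q_n^{1/2^n}$ and $a_n^{1/2^n}$ are nondecreasing and converge. For $n\ge4$,*

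$$2.55^{2^n}<q_n\le a_n\le(3+2\sqrt2)^{2^n}.$$

*The lower bound is obtained with functions defined on all of $K$.*

*Proof.* The upper bound is Theorem 7 with $k=2$.

Put any two good orientations on opposite facets of the $(n+1)$-cube, and direct all the remaining edges the same way. The result is good, so $a_{n+1}\ge a_n^2$. If both orientations are induced, take their chains from Theorem 2 and regard them as independent of $x_{n+1}$. Theorem 3 with $\ell=x_{n+1}$ then gives $q_{n+1}\ge q_n^2$. This proves monotonicity, and hence convergence.

As in [11], call an orientation of the $n$-cube *decomposable* if $n=0$, or if all edges in some coordinate direction point the same way and the two facets which they join are decomposable. By induction, Theorem 3 with $\ell=\pm x_i$ shows that each such orientation comes from an order with a $K$-chain.

Let $d_n$ be their number. Faces of a decomposable orientation are decomposable. So exactly $2^jd_{n-j}^{2^j}$ of these orientations are constant in each of $j$ prescribed directions. Inclusion and exclusion gives

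$$d_n=\sum_{j=1}^n(-1)^{j+1}\binom nj2^j\,d_{n-j}^{2^j},\qquad d_0=1 .$$

Hence $d_1=2$, $d_2=12$, $d_3=680$ and $d_4=3209712>2.55^{16}$. Since $d_{n+1}\ge d_n^2$, the lower bound follows. $\square$

We have not determined the two limits, and we do not know whether they are equal.

## 4. ORDERS OF THE VERTICES

Let $b(P)$ be the number of vertex orders induced by continuous almost-convex and quasi-concave functions on $P$. By Theorem 2, every initial segment of such an order is cut off by a half-space. Related sweeps of point sets are studied in [10] and [13]. The upper bound below is a routine use of the Sauer–Shelah lemma. Our point is that the cube attains it to first order in the exponent.

We use a theorem of Odlyzko [9]. Let $x_1,\dots,x_p$ be independent uniform vectors in $\{\pm1\}^n$, where $p\le n-10n/\ln n$. The probability that their linear span contains a sign vector other than the $\pm x_i$ is

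$$4\binom p3(3/4)^n+O\big((7/10)^n\big), \tag{3}$$

uniformly in $p$.

**Theorem 10.** *Every polytope $P\subset R^n$ with $N$ vertices satisfies $b(P)\le(119(n+1))^N$. Moreover,*

$$b([0,1]^n)=n^{(1+o(1))2^n}\qquad(n\to\infty).$$

*Proof.* Put $d=n+1$. If $N\le d$, then $b(P)\le N!\le d^N$. Otherwise choose $j$ with $2^{j-1}d<N\le2^jd$, and halve the order $j$ times.

For $i=j,\dots,1$ we have to split $2^{j-i}$ pieces, each with at most $2^id$ points. Half-spaces have VC-dimension $d$. By the Sauer–Shelah lemma, each piece can be split in at most $(e2^i)^d$ ways. The final pieces have at most $d$ points, so together they can be ordered in at most $d^N$ ways. Hence

$$b(P)\le d^N\exp\Big(2^jd\sum_{i\ge1}\frac{1+i\ln2}{2^i}\Big)\le d^N(4e)^{2N}\le(119d)^N .$$

We turn to the lower bound for the cube. Let $n$ be large, and put

$$N=2^n,\quad L=\ln n,\quad \lambda=n/L^3,\quad M=n/L^2,\quad W=\lceil N/(\lambda\sqrt n)\rceil .$$

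Choose $w_1,\dots,w_n$ independently and uniformly from $\{0,\dots,2W-1\}$. Consider the fibres of $\ell(x)=\langle w,x\rangle$ on $\{0,1\}^n$. We show that each of the following three kinds of fibres contains $o(N)$ vertices in expectation.

*1) Fibres with fewer than $\lambda/L^2$ points.* For every $w$, the variance of $\ell$ over the vertices is at most $nW^2$. By Chebyshev's inequality, all but $N/L^2$ vertices lie in a family of at most $3W\sqrt n\,L$ fibres. The small fibres in this family contain at most $3W\sqrt n\,\lambda/L=O(N/L)$ vertices.

*2) Fibres with more than $M$ points.* Write $w_i=u_i+W\varepsilon_i$, where $u_i\in\{0,\dots,W-1\}$ and $\varepsilon_i\in\{0,1\}$ are independent and uniform. Let $x$ and $y$ differ in $s\ge1$ coordinates.

The equality $\ell(x)=\ell(y)$ requires a signed sum of $s$ of the $u_i$ to be divisible by $W$. This has probability $1/W$. Given the $u_i$, it also requires a signed sum of $s$ of the $\varepsilon_i$ to take one prescribed value. This has probability at most $s^{-1/2}$. So the expected size of the fibre through $x$ is at most

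$$1+\frac1W\sum_{s\ge1}\binom ns s^{-1/2}=O(\lambda).$$

By Markov's inequality, this size exceeds $M$ with probability $O(1/L)$.

*3) Affinely dependent fibres with at most $M$ points.* Such a fibre contains an affinely independent $p$-tuple, $p\le M$, whose affine hull contains a further vertex.

To count these tuples, identify the vertices with $\{\pm1\}^n$. Either the event in (3) occurs, or the further vertex is some $-x_i$. In the second case the affine hull contains $0$, so the tuple is linearly dependent. This has probability at most $2^{p-n}$, because a subspace of dimension $i$ contains at most $2^i$ sign vectors. Thus there are at most $0.8^nN^p$ such tuples.

On a fixed affinely independent $p$-tuple, $\ell$ is constant with probability at most $W^{1-p}$. Indeed, this condition determines $p-1$ of the weights from the others. Since $N/W\le n^2$, the expected number of vertices in fibres of this kind is at most

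$$M\sum_{p\le M}0.8^nN^pW^{1-p}\le M^2\,0.8^n\,n^{2M}N=o(N).$$

Consequently, for some $w$, all but $o(N)$ vertices lie in affinely independent fibres with at least $n/L^5$ points. By Note 1 and Theorems 2 and 3, we may order these fibres arbitrarily, giving the other fibres fixed linear orders. As $s!\ge(s/e)^s$, we obtain

$$b([0,1]^n)\ge\big(n/(eL^5)\big)^{(1-o(1))N}=n^{(1-o(1))2^n}.\qquad\square$$

**Note.** Every order of $\{0,1\}^n$ by nondecreasing coordinate sum gives a good orientation. There are $\prod_j\binom nj!=2^{(1-o(1))n2^n}$ such orders. So our functions match all good orientations in the order of the exponent, but they fall far short when the whole vertex order is recorded.

## 5. EXAMPLES

**Example 1.** We compute a code for the square. Number its vertices in the order $00,10,01,11$. Let its facets $F_1,\dots,F_4$ be $x_1=0$, $x_1=1$, $x_2=0$, $x_2=1$, and order the index sets lexicographically. Take the orientation given by $f(10)<f(11)<f(01)<f(00)$.

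| $R(v)$ | First open at time | $v$ | $C(v)$ | $J(v)$ | $r(v)$ |
|---|---|---|---|---|---|
| $\emptyset$ | 0 | 10 | 00, 10, 01, 11 | $\{1,4\}$ | 2 |
| $\{1\}$ | 1 | 01 | 00, 01 | $\{3\}$ | 2 |
| $\{4\}$ | 1 | 11 | 11 | $\emptyset$ | 1 |
| $\{1,3\}$ | 3 | 00 | 00 | $\emptyset$ | 1 |

The code is $(2,2,1,1)$, and Theorem 5 holds with equality.

**Example 2.** Holt and Klee [5] proved that a generic linear function on an $n$-polytope has $n$ internally disjoint decreasing paths from its worst vertex to its best vertex. This fails for our class in every dimension $n\ge3$.

On the vertices of $[0,1]^n$, the fibres of $\ell(x)=\sum_{i\ge2}2^ix_i$ are the edges in the first coordinate direction. Direct the highest and the lowest of them from $x_1=0$ to $x_1=1$, and all the others in the opposite way. By Theorems 2 and 3, the resulting order is induced by a continuous almost-convex and quasi-concave function.

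Its worst vertex has $x_1=0$ and its best vertex has $x_1=1$. Every decreasing path between them uses one of the two exceptional edges. Hence no three such paths are edge-disjoint, whatever the dimension.
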